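\documentclass{article}
\usepackage[left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{collection}{Assumption Collection}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathscr{H}}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\osc}{osc}

\title{Causal Discovery via Injective Noise under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery from discrete observational data usually stops at a Markov equivalence class. Methods that go further typically rule out hidden confounders and restrict the noise entropies. We show that neither restriction is needed when the data distribution is positive and each structural function is injective in its noise. For almost every noise distribution, and for all structural functions, the data determine the causal graph, the confounded pairs and the functions themselves, and hence all interventional and counterfactual distributions. Faithfulness is not assumed. The only graphical condition is that no edge joins two variables with nested confounding neighborhoods. This condition admits all bow-free graphs, admits every causal graph for almost every confounding pattern, and cannot be dropped. Under a slightly stronger condition, with bounded alphabets and boundedly many observed and hidden parents per variable, repeated sink removal recovers the graphs and functions exactly, in smoothed polynomial time and from polynomially many samples. Without confounders, positivity is unnecessary, and quadratically many entropy queries give a layering even though the noise entropies are neither known nor monotone.
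\end{abstract}

\section{Introduction}

A structural causal model computes each variable from its parents and a noise term. Causal discovery asks how much of the model can be read off the joint distribution of the variables. A basic target is a {\it layering}, an ordering with ties in which causes precede effects. The most ambitious target is the model itself, since it predicts the outcome of every intervention. Conditional independencies determine neither.

\citet{feigenbaum2024} study discrete models with {\it injective noise}, in which a variable and its parents together determine its noise. This extends additive noise to arbitrary categorical variables and imposes no functional form on the parents. They recover a layering from a conditional entropy oracle, assuming faithfulness, no hidden confounders, and noise entropies that are either known or increasing along directed paths. The direction of their layering comes from that last assumption. This leaves open how much causal information injective noise carries by itself.

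In this paper, we show that it typically carries all of it, even under hidden confounding. As in linear and additive models, hidden variables act through the noise terms and make them dependent. Write $Sib(v)$ for the set consisting of $v$ and the variables confounded with it. Call two variables {\it nested} if one of their $Sib$ sets contains the other. We prove three results.

\begin{enumerate}
\item {\bf Identifiability (Theorem \ref{thm:ident}).} Consider positive models in which no edge joins a nested pair and the noise has no accidental independencies. The latter holds for almost all noise parameters, whatever the structural functions. Within this class, the observational distribution determines the causal graph, the confounded pairs and the structural functions. A confounding pattern makes all causal graphs identifiable if and only if it has no nested pair, and almost all patterns have none.

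\item {\bf Learning from samples (Theorem \ref{thm:samples}).} Bound the alphabet sizes and the numbers of observed and hidden parents per variable, and perturb the noise parameters at random. Under a slightly stronger graphical condition, we recover the causal graph, the confounded pairs and the structural functions exactly, in polynomial time and from polynomially many samples. The functions may be adversarial, and a variable may have any number of children. No lower bound on the strength of dependencies is assumed.

\item {\bf Layering without confounders (Theorem \ref{thm:oracle}).} On finite alphabets, the global assumptions of \citet{feigenbaum2024} already determine a layering, outside an explicit null set of noise distributions. We find it with $O(n^2)$ entropy queries for $n$ variables. Our oracle is slightly stronger than theirs, as it also returns the entropy of one derived variable.
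\end{enumerate}

For example, take four variables with a hidden cause for each of the pairs $12$, $23$, $34$ and $41$. No pair is nested, so every causal graph on these variables is identified, together with all causal effects. If the graph contains the confounded edge $1\rightarrow2$, then with unrestricted functions the effect of intervening on variable $1$ is not identifiable even when the graph is given \citep{tian2002}.

After discussing earlier work, we fix notation in Section \ref{sec:prelims} and collect our assumptions in Section \ref{sec:assumptions}. Section \ref{sec:sinks} characterizes sinks, and Section \ref{sec:ident} deduces identifiability. Section \ref{sec:bounds} proves the quantitative bounds needed to work with samples. The algorithms are in Section \ref{sec:algorithms}, and Section \ref{sec:conclusion} lists what remains open.

\subsection{Related Literature}

Conditions that compare the randomness of different variables yield causal orders in \citet{gao2021}, \citet{feigenbaum2024} and \citet{vo2026}. Entropic causal inference assumes instead that the noise entropy is small \citep{kocaoglu2017,compton2022}.

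The closest identifiability results for our model exclude confounders. For two variables, \citet{peters2011a} prove generic identifiability of discrete additive noise models. \citet{figueiredo2023} do so for uniform channels, whose rows are permutations of one another, and estimate such channels by sorting the rows. Theorem \ref{thm:sinkrank} builds on their criterion. For many variables, \citet{inazumi2011} identify binary models with skewed exclusive-or noise by removing sinks, and \citet{peters2011b} lift bivariate results under assumptions on conditional distributions.

With confounders, conditional independence tests recover an equivalence class \citep{spirtes2000}. More is known for continuous data, starting with linear non-Gaussian models \citep{hoyer2008}. \citet{wang2023} identify the full graph of such a model when the coefficients are generic and no edge is confounded, and \citet{ashman2023} treat nonlinear additive models with the same graphical restriction. Inclusion between $Sib$ sets appears in the work of \citet{tramontano2024} on identifying linear coefficients in a known graph. We know of no earlier result that identifies an unknown discrete model, with confounded edges and arbitrary noise-injective functions, from one observational distribution.

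We borrow several ideas. \citet{garrabrant2021} infers temporal order from independencies among {\it functions} of the observed variables. The unconfounded case of Lemma \ref{lem:generic} is essentially a special case of his fundamental theorem, and our preorder adapts his comparison of histories to dependent noise. Proving genericity through non-zero polynomials follows \citet{meek1995}. Smoothed analysis is due to \citet{spielman2004}, and polynomial anti-concentration is used in that framework by \citet{kalai2009} and \citet{chandrasekaran2025}. Our importance score resembles that of \citet{breiman2001}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Graph Theory}

Let $G=(V,E)$ be a DAG with $n=|V|\geq2$. We write $Par(v)$ and $Ch(v)$ for the parents and children of $v$, and $An(v)$ for $v$ together with its ancestors. A set $W\subseteq V$ is {\it ancestral} if it contains the parents of all its members. A {\it sink of $W$} is a member with no child in $W$.

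A {\it layering} is an ordered partition of $V$ in which every edge points to a strictly later part. Following \citet{feigenbaum2024}, we call the following variant of the algorithm of \citet{kahn1962} {\it repeated sink removal} (SIR). Start from $W=V$. While $W\neq\emptyset$, delete a non-empty set of sinks of $W$ and put it at the front of the output. The set $W$ stays ancestral, and the output is a layering because a parent is deleted strictly after its children.

Confounding is recorded by a second graph.

\begin{definition}[nested pairs and bows]
Let $B$ be an undirected graph on $V$, and let $Sib(v)$ consist of $v$ and its neighbors in $B$. Distinct $u,v$ are {\rm nested} if $Sib(u)\subseteq Sib(v)$ or $Sib(v)\subseteq Sib(u)$. An edge of $G$ is a {\rm bow} if its endpoints are adjacent in $B$.
\end{definition}

\subsection{Causality}

A {\it model} consists of a DAG $G$, a random noise vector $N=(N_v)_{v\in V}$, and structural equations
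\[
X_v=f_v(X_{Par(v)},N_v),\qquad v\in V.
\]
Here $X_v$ and $N_v$ take values in finite sets $\mathcal X_v$ and $\mathcal N_v$. Only $X=(X_v)_{v\in V}$ is observed. The noises may be dependent, and the {\it confounding graph} $B$ joins $u\neq v$ when $N_u$ and $N_v$ are dependent. We write $\Ent$ for entropy. To speak of typical noise distributions, we parametrize them by hidden variables.

\begin{definition}[hidden structures]\label{def:hidden}
A {\rm hidden structure} consists of finitely many independent variables $U_j$, each with a finite alphabet of size at least two, and a set $Hid(v)$ of indices for each $v\in V$. The variable $U_j$ has distribution $p_j$. Given all hidden variables, the noises are independent and $N_v$ has distribution $q_v(\cdot\,|\,U_{Hid(v)})$. Each $p_j$ and each table $q_v$ is a {\rm block} of the parameter $\theta$. Each probability vector $p_j$ or $q_v(\cdot\,|\,\eta)$ is a {\rm row} of $\theta$.
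\end{definition}

We use all but one entry of each row as coordinates. For any real function $\phi$ of $N$, the expectation $\E_\theta\phi$ is a sum of products with one entry from each block. It is therefore a polynomial of degree at most one in each block.

\begin{definition}[statistics]
A {\rm statistic} is a function $g$ of $X$. It {\rm uses} $v$ if changing the argument $x_v$ alone can change $g(x)$. Through the structural equations, $g$ is also a function of $N$. We define
\[
D(g)=\{v:\text{changing $N_v$ alone can change $g$}\},\qquad R(g)=\bigcup_{v\in D(g)}Sib(v).
\]
We write $g\preceq h$ if every statistic that is independent of $h$ is independent of $g$.
\end{definition}

The statistic $g$ is a function of $N_{D(g)}$. The sets $D(g)$ and $R(g)$ refer to the unknown model, whereas the preorder $\preceq$ depends only on the distribution of $X$.

\section{Assumptions}\label{sec:assumptions}

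We group our assumptions into three collections. The first is in force everywhere. The other two are invoked by number when needed.

\begin{collection}[global assumptions]\leavevmode
\begin{enumerate}[label={\thecollection.\arabic*}]
\item \underline{Injective noise:} For every $v$ and every value $x$ of its parents, $f_v(x,\cdot)$ is one-to-one.\label{as:inj}
\item \underline{Non-degenerate noise:} Each $\mathcal N_v$ has at least two elements, and every point of $\prod_v\mathcal N_v$ has positive probability.\label{as:nondeg}
\end{enumerate}
\end{collection}

By Assumption \ref{as:inj}, $N_v$ is a function of $X_v$ and $X_{Par(v)}$, so we regard it as a statistic. For ancestral $W$, the vectors $X_W$ and $N_W$ determine each other.

\begin{collection}[local assumptions for confounded models]\leavevmode
\begin{enumerate}[label={\thecollection.\arabic*}]
\item \underline{Positivity:} Every point of $\prod_v\mathcal X_v$ has positive probability, and each $f_v$ depends on each of its parent arguments.\label{as:pos}
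\item \underline{No accidental independence:} For all statistics $g,h$, we have $g\indep h$ if and only if $D(g)\cap R(h)=\emptyset$.\label{as:generic}
\item \underline{Non-nested edges:} No edge of $G$ joins a nested pair.\label{as:nonnested}
\item \underline{Separated edges:} For every edge $u\rightarrow v$, no $y\in V$ has $Sib(y)\subseteq Sib(u)\cap Sib(v)$.\label{as:separated}
\end{enumerate}
\end{collection}

The second half of Assumption \ref{as:pos} only says that $G$ lists no idle arguments. The first half makes each $f_v(x,\cdot)$ a bijection, and we then identify $\mathcal N_v$ with $\mathcal X_v$. Under Assumption \ref{as:pos},
\begin{equation}\label{eq:uses}
\text{the statistic $N_t$ uses $v$}\quad\Longleftrightarrow\quad t\in\{v\}\cup Ch(v).
\end{equation}

Assumption \ref{as:generic} concerns the distribution of $N$ only, and Lemma \ref{lem:generic} shows that it almost always holds. It does not imply faithfulness. For instance, take independent binary noises with $X_1=N_1$, $X_2=X_1\oplus N_2$ and $X_3=X_1\oplus X_2\oplus N_3$. Then the adjacent variables $X_1$ and $X_3$ are always independent.

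Assumption \ref{as:separated} implies Assumption \ref{as:nonnested}, by taking $y\in\{u,v\}$. It holds in two broad cases.
\begin{itemize}
\item {\it There are no bows.} If $Sib(y)\subseteq Sib(u)\cap Sib(v)$, then $y\in Sib(u)$. Hence $u\in Sib(y)\subseteq Sib(v)$, and the edge is a bow.
\item {\it There are no nested pairs, and $G$ is arbitrary.} Then $y$ would have to equal both $u$ and $v$.
\end{itemize}
The second case covers all but a fraction $n^2(3/4)^{n-2}$ of the graphs $B$, since $Sib(u)\subseteq Sib(v)$ fails as soon as a third vertex is adjacent to $u$ and not to $v$.

\begin{collection}[local assumptions for unconfounded models]\leavevmode
\begin{enumerate}[label={\thecollection.\arabic*}]
\item \underline{Unrelated odds:} The noises are independent, with distributions $q_v$. For some reference values $a_v\in\mathcal N_v$, the numbers $\log(q_v(a)/q_v(a_v))$, over all $v$ and $a\neq a_v$, are linearly independent over $\mathbb Q$.\label{as:odds}
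\item \underline{Active edges:} For every edge $u\rightarrow v$, $N_u$ is not independent of $X_{An(v)-\{u\}}$.\label{as:active}
\end{enumerate}
\end{collection}

Assumption \ref{as:odds} excludes countably many hyperplanes in log-odds coordinates, which form a null set. Assumption \ref{as:active} follows from faithfulness: if it fails, the adjacent variables $X_u$ and $X_v$ are independent given $X_{Par(u)}$.

\section{Sink Criteria}\label{sec:sinks}

We start with the idea. Because the noise is injective, the true noise terms are among the statistics, although we do not know which ones they are. Every statistic that uses a sink $v$ is affected by $N_v$, so two such statistics are never independent. A non-sink $v$ is used both by its own noise and by the noise of a child, and without confounding these two statistics are independent. Confounding can make them dependent. As long as the edge is not nested, however, each of the two is independent of some statistic on which the other depends, and the preorder $\preceq$ detects this.

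Two lemmas make this precise.

\begin{lemma}\label{lem:generic}
Fix a hidden structure. For all $\theta$ outside a null set, Assumptions \ref{as:nondeg} and \ref{as:generic} hold, and $B$ joins $u\neq v$ exactly when $Hid(u)\cap Hid(v)\neq\emptyset$. The null set does not depend on $G$ or on the structural functions.
\end{lemma}

\begin{proof}
Assumption \ref{as:nondeg} holds when all entries of $\theta$ are positive. Let $g,h$ be functions of $N$. If $D(g)$ and $D(h)$ are disjoint and share no hidden variable, then $g\indep h$ for every $\theta$.

Otherwise, there are $u\in D(g)$ and $w\in D(h)$ such that $u=w$ or some $j$ lies in $Hid(u)\cap Hid(w)$. Let $\beta$ be the block $q_u$ in the first case and $p_j$ in the second. Choose an indicator $\phi$ of a value of $g$, and two noise vectors that differ only at $u$ and on which $\phi$ differs. Use deterministic tables to freeze all other noises at their values in these vectors. We can then switch between the two vectors by changing $\beta$ alone: directly if $\beta=q_u$, and by letting $N_u$ be a suitable function of $U_j$ if $\beta=p_j$. Thus $\E_\theta\phi$ has degree exactly one in $\beta$. The same holds for some indicator $\psi$ of a value of $h$.

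It follows that $\E_\theta\phi\,\E_\theta\psi$ has degree two in $\beta$, whereas $\E_\theta[\phi\psi]$ has degree at most one. So $\Cov_\theta(\phi,\psi)$ is a non-zero polynomial, and it vanishes only on a null set. There are finitely many pairs of indicator functions of $N$, and we discard the union of these null sets. Taking $g=N_u$ and $h=N_v$ identifies $B$, and Assumption \ref{as:generic} follows.
\end{proof}

\begin{lemma}\label{lem:order}
Under Assumption \ref{as:generic}, $g\preceq h$ if and only if $R(g)\subseteq R(h)$.
\end{lemma}

\begin{proof}
Suppose $R(g)\subseteq R(h)$ and $\xi\indep h$. Then $D(\xi)$ misses $R(h)$, hence misses $R(g)$, and so $\xi\indep g$. Conversely, if $w\in R(g)-R(h)$, then $N_w$ is independent of $h$ but not of $g$.
\end{proof}

Without confounders, one particular statistic suffices. For $S\subseteq V-\{v\}$ and each possible value $s$ of $X_S$, sort $\mathcal X_v$ by decreasing conditional probability given $X_S=s$, breaking ties in a fixed way. The {\it rank} $K_{v|S}$ is the position of $X_v$ in the list belonging to $X_S$. Its entropy will take the place of the unknown noise entropy.

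\begin{theorem}[sink criteria]\label{thm:sinks}
Let $W$ be ancestral, $v\in W$ and $S=W-\{v\}$.
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item Assume \ref{as:pos}, \ref{as:generic} and \ref{as:nonnested}. Let $\mathcal F$ be the set of functions of $X_W$ that use $v$. Then $v$ is a sink of $W$ if and only if some $g\in\mathcal F$ satisfies $g\preceq h$ for all $h\in\mathcal F$. In that case $g=N_v$ does so.\label{thm:sinkorder}
\item Assume \ref{as:odds} and \ref{as:active}. Then $v$ is a sink of $W$ if and only if $\Ent(X_v|X_S)=\Ent(K_{v|S})>0$.\label{thm:sinkrank}
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item[\ref{thm:sinkorder}] Every $h\in\mathcal F$ is a function of $N_{D(h)}$, and $D(h)\subseteq W$. Since $h$ uses $v$, so does one of these noises. By \eqref{eq:uses}, $D(h)$ contains $v$ or a child of $v$ in $W$.

If $v$ is a sink, this gives $R(N_v)=Sib(v)\subseteq R(h)$. By Lemma \ref{lem:order}, $N_v\preceq h$ for all $h\in\mathcal F$.

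Now let $v$ have a child $c\in W$, and suppose that $g$ is as in the statement. Pick $t\in D(g)\cap(\{v\}\cup Ch(v))$. Both $N_v$ and $N_c$ belong to $\mathcal F$, so
\[
Sib(t)\subseteq R(g)\subseteq Sib(v)\cap Sib(c).
\]
If $t=v$, the edge $v\rightarrow c$ joins a nested pair. Otherwise the edge $v\rightarrow t$ does. Both contradict Assumption \ref{as:nonnested}.

\item[\ref{thm:sinkrank}] Given $X_S$, the rank and $X_v$ determine each other, so $\Ent(X_v|X_S)=\Ent(K_{v|S}|X_S)$. This equals $\Ent(K_{v|S})$ exactly when the rank is independent of $X_S$, that is, when the sorted conditional probabilities are the same for all $s$. If $v$ is a sink, then $N_v\indep X_S$, and by injectivity these are the probabilities of $N_v$. Hence sinks satisfy the criterion.

Conversely, suppose that $v$ satisfies it. Since $Par(v)\subseteq S$, the variables $X_v$ and $N_v$ determine each other given $X_S$. Let $A_s$ be the support of $N_v$ given $X_S=s$. For $a\in A_s$, the pair $(a,s)$ determines $N_W$, so
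\[
\Pr(N_v=a\,|\,X_S=s)=q_v(a)\,w_s(a)/\Pr(X_S=s),
\]
where $w_s(a)$ is a product of one entry of $q_u$ for each $u\in S$.

Fix possible values $s,s'$. By the criterion, $|A_s|\geq2$, and some bijection $\tau:A_s\rightarrow A_{s'}$ preserves the conditional probabilities. For distinct $a,b\in A_s$ this yields
\[
q_v(a)\,q_v(\tau b)\,w_s(a)\,w_{s'}(\tau b)=q_v(b)\,q_v(\tau a)\,w_s(b)\,w_{s'}(\tau a).
\]
Each side has exactly two factors from $q_u$ for each $u\in W$. Divide by $\prod_{u\in W}q_u(a_u)^2$ and take logarithms. Assumption \ref{as:odds} forces $\{a,\tau b\}=\{b,\tau a\}$ as multisets, so $\tau a=a$. Thus $N_v$ has the same conditional distribution for all $s$, which means $N_v\indep X_S$. A child $c\in W$ would have $An(c)-\{v\}\subseteq S$, contrary to Assumption \ref{as:active}.\qedhere
\end{enumerate}
\end{proof}

\section{Identifiability}\label{sec:ident}

We say that models $M$ and $M'$ with the same distribution of $X$ {\it coincide} if $G=G'$, $B=B'$, and each statistic $N'_v$ is a fixed relabeling of $N_v$. Their structural functions and joint noise distributions then agree up to these relabelings. So do their answers to all interventional and counterfactual questions.

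\begin{theorem}[identifiability under confounding]\label{thm:ident}
Let $M$ and $M'$ satisfy Assumptions \ref{as:pos} and \ref{as:generic} and generate the same distribution of $X$.
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item If both satisfy Assumption \ref{as:nonnested}, they coincide.\label{thm:identedges}
\item If $B$ has no nested pair, they coincide. (Nothing is assumed about $G$, $G'$ or $B'$.)\label{thm:identall}
\end{enumerate}
Conversely, let $B$ be any graph with $Sib(u)\subseteq Sib(v)$ for some $u\neq v$. Take any binary noise vector with confounding graph $B$ that satisfies Assumptions \ref{as:nondeg} and \ref{as:generic}.
\begin{enumerate}[label={\thetheorem.\arabic*},start=3]
\item Some model with this noise and the single edge $u\rightarrow v$ generates the same distribution as a model with no edges. Some model with this noise and the single edge $v\rightarrow u$ generates the same distribution as a model with the single edge $u\rightarrow v$. All four models satisfy Assumptions \ref{as:pos} and \ref{as:generic}. (Nested edges of either orientation can be unidentifiable.)\label{thm:sharp}
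\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item[\ref{thm:identedges}] The criterion of Theorem \ref{thm:sinkorder} refers only to the distribution of $X$. So a set that is ancestral in both models has the same sinks in both. Removing sinks one at a time gives a common topological order.

When $v$ is removed, the same theorem gives $N_v\preceq N'_v$ and $N'_v\preceq N_v$. Therefore
\[
N_u\indep N_v\iff N_u\indep N'_v\iff N'_u\indep N'_v,
\]
and so $B=B'$.

Fix $v$, let $P=Par(v)\cup Par'(v)$, and compute $D$ and $R$ in $M$. By Lemma \ref{lem:order}, every $t\in D(N'_v)$ has $Sib(t)\subseteq Sib(v)$. Assumption \ref{as:nonnested} for the two models then gives $D(N'_v)\cap P=\emptyset$.

Composing $f_v$ with the inverse of $f'_v$, write $N'_v=\rho_{X_P}(N_v)$, where each $\rho_x$ is a permutation. Suppose that $\rho_x$ varies with $x$. Let $t\in P$ be the last variable, in the common order, on which it depends. Choose $x,x'$ that differ only at $t$, and a value $a$ with $\rho_x(a)\neq\rho_{x'}(a)$. Since $P$ precedes $v$, some noise vector has $X_P=x$ and $N_v=a$. Change $N_t$ alone so that $X_t$ becomes $x'_t$. Earlier variables do not change, and later ones do not affect $\rho$. So $N'_v$ changes from $\rho_x(a)$ to $\rho_{x'}(a)$, which contradicts $t\notin D(N'_v)$.

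Hence $\rho$ is constant, and $N'_v$ is a relabeling of $N_v$. By \eqref{eq:uses}, $G=G'$.

\item[\ref{thm:identall}] Order the non-constant statistics by $\preceq$, identifying $g$ and $h$ when $g\preceq h\preceq g$. By Lemma \ref{lem:order}, $N_t\preceq g$ for every $t\in D(g)$, so each minimal class contains a noise. There are therefore $n$ minimal classes exactly when the noises are pairwise incomparable, that is, when there is no nested pair. The number of minimal classes depends only on the distribution of $X$. Hence $B'$ has no nested pair either, and Theorem \ref{thm:identedges} applies.

\item[\ref{thm:sharp}] Obtain $\widetilde N$ from $N$ by replacing $N_v$ with $N_u\oplus N_v$. Define $\widetilde D$ and $\widetilde R$ using the coordinates $\widetilde N$ and the graph $B$. The sets $D(g)$ and $\widetilde D(g)$ can differ only in $u$, and only when both contain $v$. Since $Sib(u)\subseteq Sib(v)$, we get $R(g)=\widetilde R(g)$ for all $g$. By symmetry of adjacency,
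\[
D(g)\cap R(h)=\emptyset\iff D(g)\cap\widetilde R(h)=\emptyset\iff R(g)\cap\widetilde D(h)=\emptyset\iff\widetilde D(g)\cap\widetilde R(h)=\emptyset.
\]
So $\widetilde N$ has confounding graph $B$ and satisfies Assumption \ref{as:generic}.

Let $X_t=N_t$ for $t\notin\{u,v\}$. The model $X_u=N_u$, $X_v=X_u\oplus N_v$ produces $X=\widetilde N$, which is a model with no edges. The model $X_v=N_v$, $X_u=X_v\oplus N_u$ can be rewritten as $X_u=\widetilde N_v$, $X_v=X_u\oplus\widetilde N_u$. This reverses the edge, and its noise is $\widetilde N$ with two coordinates exchanged.\qedhere
\end{enumerate}
\end{proof}

Noise vectors as in Theorem \ref{thm:sharp} exist for every $B$, by Lemma \ref{lem:generic} with one hidden variable per edge. The proof of Theorem \ref{thm:identall} also shows that, under Assumption \ref{as:generic}, the absence of nested pairs can be checked from the distribution of $X$.

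\section{Dependence Bounds}\label{sec:bounds}

Theorem \ref{thm:sinkorder} cannot be applied to samples directly. At the end of a long exclusive-or chain, a variable depends on all the noises along the chain, yet it is exponentially close to independent of each. We handle this by attending only to statistics whose {\it distribution} reacts when $X_v$ is scrambled. This reaction can be measured from data. When $v$ is a sink, scrambling $X_v$ is the same as changing the table $q_v$, and the degree argument of Lemma \ref{lem:generic} becomes quantitative.

Throughout this section, fix integers $d\geq1$, $k\geq2$ and $b\geq0$. Constants may depend on these three numbers only.

\begin{definition}[smoothed models]\label{def:smoothed}
Fix a DAG with in-degrees at most $d$, structural functions as in Assumption \ref{as:pos}, and a hidden structure with $|Hid(v)|\leq b$ for all $v$. All observed and hidden alphabets have size at most $k$. The model is {\rm $\sigma$-smoothed} if the rows of $\theta$ are then drawn independently, each with density at most $1/\sigma$ relative to the uniform distribution on its simplex.
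\end{definition}

For example, an adversary may choose every row, after which each row is mixed with a uniformly random row of weight $\alpha$. This gives $\sigma=\alpha^{k-1}$. By Lemma \ref{lem:generic}, $B$ is almost surely the graph of shared hidden variables.

A {\it residual of $v$} is a statistic $g=\pi_{X_S}(X_v)$, where $S\subseteq V-\{v\}$, $|S|\leq d$, and each $\pi_s$ is a permutation of $\mathcal X_v$. We write $S(g)$ for the variables other than $v$ that $g$ uses. The set $\Res$ of all residuals has size $O(n^{d+1})$. It contains each $N_v$, with $S(N_v)=Par(v)$.

Let $X^v$ be $X$ with $X_v$ replaced by an independent uniform value, all other coordinates being kept. For $P\subseteq V$, let $\theta^P$ be $\theta$ with all rows of the tables $q_t$, $t\in P$, made uniform. For $g,h\in\Res$, define
\begin{align*}
\dep(g,h)&=\max_{a,a'}\big|\Cov(\mathbf 1\{g=a\},\mathbf 1\{h=a'\})\big|, &
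\col(g)&=\|\law(g)\|_2^2,\\
\imp_v(g)&=\|\law(g(X))-\law(g(X^v))\|_\infty, &
\sens_t(g)&=\|\law_\theta(g)-\law_{\theta^{\{t\}}}(g)\|_\infty.
\end{align*}
The dependence, collision probability and importance can be estimated from samples. The sensitivity appears only in the analysis.

\begin{lemma}\label{lem:uniform}
Let $W$ be ancestral, $v\in W$ and $P\subseteq V$.
\begin{enumerate}[label={\thelemma.\arabic*}]
\item Under $\theta^P$, the vector $X_P$ is uniform and independent of $N_{V-P}$, whose distribution is the same as under $\theta$.\label{lem:unifP}
\item If $v$ is a sink of $W$ and $g\in\Res$ is a function of $X_W$, then $\sens_v(g)=\imp_v(g)$.\label{lem:unifsink}
\item If $P=\{v\}\cup(Ch(v)\cap W)$, then under $\theta^P$ the variable $X_v$ is uniform and independent of $X_{W-\{v\}}$.\label{lem:unifchildren}
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\theta^P$, the vector $N_P$ is uniform and independent of $N_{V-P}$, whose distribution is unchanged. For fixed $N_{V-P}$, the map $N_P\mapsto X_P$ is a bijection, as one sees by solving the equations in topological order. This proves the first claim. The second is the case $P=\{v\}$, because $X_{W-\{v\}}$ is then a function of $N_{W-\{v\}}$. For the third, write
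\[
\Pr(X_W=x\,|\,U)=\prod_{t\in W}q_t(N_t(x)\,|\,U_{Hid(t)}).
\]
Under $\theta^P$ the factors with $t\in P$ are constant, and by \eqref{eq:uses} the others do not involve $x_v$.
\end{proof}

We also use the following inequality of \citet{brudnyi1973}. If $\Theta\subset\mathbb R^m$ is a convex body, $A\subseteq\Theta$ has positive volume, and $Y$ is a real polynomial of degree at most $\ell$, then
\begin{equation}\label{eq:remez}
\max_\Theta|Y|\leq\big(4m\operatorname{vol}(\Theta)/\operatorname{vol}(A)\big)^{\ell}\,\sup_A|Y|.
\end{equation}
In particular, the set on which $|Y|<\lambda\max_\Theta|Y|$ has relative volume at most $4m\lambda^{1/\ell}$.

\begin{theorem}[dependence bounds]\label{thm:bounds}
Let $\delta\in(0,1)$ and $\mu=(\sigma\delta/n)^C$, where $C$ is a sufficiently large constant. In a $\sigma$-smoothed model, with probability at least $1-\delta/2$, all of the following hold.
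\begin{enumerate}[label={\thetheorem.\arabic*}]
\item For all $\xi,h\in\Res$ and $z\in V$, $\dep(\xi,h)\geq\mu\,\dep(\xi,N_z)\,\sens_z(h)$. (A statistic that is sensitive to a noise inherits the dependencies of that noise.)\label{thm:inherit}
\item For all $g\in\Res$ and $1\leq|P|\leq2d$, $\max_{t\in P}\sens_t(g)\geq\mu\,\|\law_\theta(g)-\law_{\theta^P}(g)\|_\infty$. (Sensitivity to a small set implies sensitivity to one of its members.)\label{thm:hybrid}
\item For all $v$: $\dep(N_v,N_w)\geq\mu$ for $w\in Sib(v)$; $\imp_v(N_t)\geq\mu$ for $t\in\{v\}\cup Ch(v)$; and the probabilities of any two values of $N_v$ differ by at least $\mu$. (The true noises are visible.)\label{thm:visible}
\end{enumerate}
\end{theorem}

\begin{proof}
The {\it $P$-blocks} are the tables $q_t$ with $t\in P$ and the distributions $p_j$ with $j\in\bigcup_{t\in P}Hid(t)$. For a polynomial $Y$ in the parameters, let $\|Y\|_P$ be the maximum of $|Y|$ when the $P$-blocks range over their closed simplices and all other blocks stay as in $\theta$.

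Let $\phi,\psi$ range over the indicators $\mathbf 1\{g=a\}$ with $g\in\Res$, and let $t$ range over $V$. Consider the polynomials
\begin{equation}\label{eq:list}
\Cov_\theta(\phi,\psi),\qquad
\E_\theta\phi-\E_\theta\psi,\qquad
\E_\theta[\phi(X)-\phi(X^t)],\qquad
\E_\theta\phi-\E_{\theta^{\{t\}}}\phi.
\end{equation}
Each has degree at most two in each block. If $|P|\leq2d$, the $P$-blocks contain a bounded number of rows. Condition on all other rows and apply \eqref{eq:remez}. This shows that
\begin{equation}\label{eq:good}
|Y(\theta)|\geq\lambda\|Y\|_P
\end{equation}
fails with probability at most $C_1\sigma^{-C_1}\lambda^{1/C_1}$, for a constant $C_1$. There are $n^{O(1)}$ pairs $(Y,P)$. So for $\lambda=(\sigma\delta/n)^{C_2}$ with a large constant $C_2$, inequality \eqref{eq:good} holds for all of them with probability at least $1-\delta/2$.

On this event we prove each claim with a positive constant times $\lambda$ in place of $\mu$. This suffices, because $\sigma\delta/n\leq1/2$.

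\begin{enumerate}
\item[\ref{thm:inherit}] Let $\phi$ be an indicator of a value of $\xi$ attaining $\dep(\xi,N_z)$. Let $\psi$ be an indicator of a value of $h$ attaining $\sens_z(h)$. Vary only the $\{z\}$-blocks, of which there are at most $b+1$. The expectation of $\phi$ becomes
\[
e_\phi=\sum_{\eta,a}\Big(\prod_{j\in Hid(z)}p_j(\eta_j)\Big)\,q_z(a|\eta)\,\phi_{\eta,a},
\qquad
\phi_{\eta,a}=\E[\phi\,|\,U_{Hid(z)}=\eta,\ N_z=a],
\]
where the numbers $\phi_{\eta,a}$ do not depend on the $\{z\}$-blocks. Define $e_\psi$, $\psi_{\eta,a}$ and $e_{\phi\psi}$ likewise. For a $\{z\}$-block $\beta$, let $\osc_\beta(e)$ be the largest difference of $e$ between two settings of the $\{z\}$-blocks that differ only in $\beta$. We make three observations.

\begin{enumerate}
\item[(i)] {\it Some $\beta$ has $\osc_\beta(e_\phi)\geq\dep(\xi,N_z)/(b+1)$.} Both $\E\phi$ and $\E[\phi|N_z=a]$ are averages of the numbers $\phi_{\eta,a'}$. So two of these numbers differ by at least $\dep(\xi,N_z)$. Each is the value of $e_\phi$ at a deterministic setting, and we can pass from one setting to the other one block at a time.

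\item[(ii)] {\it Every $\beta$ has $\osc_\beta(e_\psi)\geq\sens_z(h)/2$.} Changing $q_z$ moves $e_\psi$ by $\sens_z(h)$, so there are $\eta,a,a'$ with $|\psi_{\eta,a}-\psi_{\eta,a'}|\geq\sens_z(h)$. This settles $\beta=q_z$. For $\beta=p_j$, let $\eta'$ differ from $\eta$ only at $j$. Some $a''\in\{a,a'\}$ has $|\psi_{\eta,a''}-\psi_{\eta',a}|\geq\sens_z(h)/2$. Take a deterministic table sending $\eta$ to $a''$ and $\eta'$ to $a$, and concentrate $U_{Hid(z)}$ on $\eta$. Then move the point mass $p_j$ from $\eta_j$ to $\eta'_j$.

\item[(iii)] {\it There is a constant $c>0$ with $\|e_{\phi\psi}-e_\phi e_\psi\|_{\{z\}}\geq c\,\osc_\beta(e_\phi)\osc_\beta(e_\psi)$.} Let $\mathcal A$ be the space of polynomials of degree at most one in each $\{z\}$-block, and $\mathcal A_0$ the subspace not involving $\beta$. Let $\mathcal P$ be the space of polynomials of degree at most two in each $\{z\}$-block, and $\mathcal P_0$ the subspace of degree at most one in $\beta$. Then $\osc_\beta$ is a norm on $\mathcal A/\mathcal A_0$, and the maximum norm induces a norm on $\mathcal P/\mathcal P_0$. Multiplication gives a bilinear map
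\[
\mathcal A/\mathcal A_0\times\mathcal A/\mathcal A_0\rightarrow\mathcal P/\mathcal P_0.
\]
Degrees in $\beta$ add, so a product of non-zero elements is non-zero. By compactness of the unit spheres, the norm of a product is at least $c$ times the product of the norms. Only finitely many such spaces occur for given $k$ and $b$, so $c$ is a constant. Finally, $e_{\phi\psi}\in\mathcal P_0$.
\end{enumerate}

Take $\beta$ from (i), and apply \eqref{eq:good} to the covariance with $P=\{z\}$:
\[
\dep(\xi,h)\geq|\Cov_\theta(\phi,\psi)|\geq\lambda\|e_{\phi\psi}-e_\phi e_\psi\|_{\{z\}}\geq\frac{c\lambda}{2(b+1)}\dep(\xi,N_z)\sens_z(h).
\]

\item[\ref{thm:hybrid}] Let $\phi=\mathbf 1\{g=a\}$, and let $Y_t$ be the last polynomial in \eqref{eq:list}. Pass from $\theta$ to $\theta^P$ by making one table uniform at a time. The step for $t$ changes the expectation of $\phi$ by $|Y_t(\theta')|$, for some $\theta'$ that differs from $\theta$ only in $P$-blocks. By \eqref{eq:good},
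\[
|Y_t(\theta')|\leq\|Y_t\|_P\leq|Y_t(\theta)|/\lambda\leq\sens_t(g)/\lambda.
\]
Summing over at most $2d$ steps proves the claim.

\item[\ref{thm:visible}] By \eqref{eq:good}, it is enough to find, in each case, a setting of the $P$-blocks at which the relevant polynomial in \eqref{eq:list} is at least a positive constant.

For $w\in Sib(v)$, take $P=\{v,w\}$ and let both noises encode the same fair bit. If $w\neq v$, a shared hidden variable supplies the bit. The covariance is then $1/4$.

Next take $P=\{v\}$ and make $N_v$ equal to a constant $a$. The probability of $a$ exceeds that of any other value by $1$. Scrambling $X_v$ lowers it to $1/|\mathcal X_v|\leq1/2$.

For a child $t$ of $v$, choose $a$ such that $f_t(\cdot,a)$ depends on $x_v$. Take $P=Par(t)\cup\{t\}$, make the tables of $Par(t)$ uniform, and make $N_t$ equal to $a$. Then $X_{Par(t)}$ is uniform by Lemma \ref{lem:unifP}. We have $N_t(X^v)\neq a$ whenever $f_t(X^v_{Par(t)},a)\neq f_t(X_{Par(t)},a)$, and this has probability at least $k^{-d-1}$.\qedhere
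\end{enumerate}
\end{proof}

\section{Causal Layering Algorithms}\label{sec:algorithms}

We now give two implementations of SIR. Algorithm \ref{alg:oracle} is for unconfounded models and needs neither positivity nor sparsity.

\begin{algorithm}[H]
\caption{SIR (Entropy Oracle)}\label{alg:oracle}
\begin{algorithmic}[1]
\REQUIRE Variables $V$, an oracle returning $\Ent(X_v|X_S)$ and $\Ent(K_{v|S})$
\ENSURE A layering $L$ of $G$
\STATE $W\gets V$, $L\gets$ empty sequence
\WHILE{$W\neq\emptyset$}
\STATE $SN\gets\{v\in W:\Ent(X_v|X_{W-\{v\}})=\Ent(K_{v|W-\{v\}})>0\}$
\STATE $L.prepend(SN)$, $W\gets W-SN$
\ENDWHILE
\RETURN $L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[correctness and running time of Algorithm \ref{alg:oracle}]\label{thm:oracle}
Under Assumptions \ref{as:odds} and \ref{as:active}, Algorithm \ref{alg:oracle} returns a layering of $G$ after $O(n^2)$ oracle calls. Moreover, suppose that another model with independent noises generates the same distribution. Then every topological order of its graph is one of $G$, even if that model satisfies only the global assumptions.
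\end{theorem}

\begin{proof}
By Theorem \ref{thm:sinkrank} and induction, $SN$ is the set of sinks of $W$. There are at most $n$ iterations, each with $O(n)$ calls. The proof that sinks satisfy the criterion used only independence of the noises and the global assumptions. So if $W$ is ancestral in both models, a sink of $W$ in the other model is a sink of $W$ in $G$. The second claim follows by induction from the end of the order.
\end{proof}

Algorithm \ref{alg:samples} works from samples and allows confounding. Take $\mu$ from Theorem \ref{thm:bounds} and put $\varepsilon=\mu^{10}$. By enlarging $C$, we may assume that $\mu$ is smaller than any given constant. Hats denote empirical estimates. The following is a robust form of the criterion in Theorem \ref{thm:sinkorder}.

\begin{definition}[certificates]
For $v\in W\subseteq V$, let $\mathcal I(v,W)$ be the set of $h\in\Res$ that are functions of $X_W$ and have $\widehat{\imp}_v(h)\geq\mu/2$. A {\rm certificate} for $v$ in $W$ is a residual $g$ of $v$ such that $g\in\mathcal I(v,W)$ and
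\[
\widehat{\dep}(\xi,h)\geq\tfrac14\mu^2\,\widehat{\dep}(\xi,g)-2\varepsilon
\qquad\text{for all }h\in\mathcal I(v,W)\text{ and }\xi\in\Res.
\]
\end{definition}

Note that $\xi$ may use variables that have already been removed from $W$.

\begin{algorithm}[H]
\caption{SIR (Samples, Hidden Confounders)}\label{alg:samples}
\begin{algorithmic}[1]
\REQUIRE Independent samples of $X$, parameters $d$ and $\mu$
\ENSURE A layering, the confounding graph, and each noise as a function of $X$
\STATE Estimate $\dep(g,h)$, $\imp_v(g)$ and $\col(g)$ for all $g,h\in\Res$ and $v\in V$
\STATE $W\gets V$, $L\gets$ empty sequence
\WHILE{$W\neq\emptyset$}
\STATE $\mathcal C_v\gets$ the set of certificates for $v$ in $W$, for each $v\in W$
\STATE $SN\gets\{v\in W:\mathcal C_v\neq\emptyset\}$
\STATE $L.prepend(SN)$, $W\gets W-SN$
\ENDWHILE
\STATE Pick any $g_v\in\mathcal C_v$ for each $v\in V$
\STATE $\widehat B\gets$ the graph joining $u\neq v$ when $\widehat{\dep}(g_u,g_v)\geq\mu^5/32$
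\FOR{$v\in V$}
\STATE Discard each $g\in\mathcal C_v$ for which some $y\in S(g)$ has $Sib(y)\subseteq Sib(v)$ in $\widehat B$
\STATE $\widehat N_v\gets$ a remaining $g\in\mathcal C_v$ with the largest $\widehat{\col}(g)$
\ENDFOR
\RETURN $L$, $\widehat B$, $(\widehat N_v)_{v\in V}$
\end{algorithmic}
\end{algorithm}

The algorithm stops with failure if $SN$ is empty or no certificate remains. It reports $S(\widehat N_v)$ as the parents of $v$, and obtains $f_v$ by inverting $\widehat N_v$ in $x_v$.

\begin{theorem}[correctness and running time of Algorithm \ref{alg:samples}]\label{thm:samples}
Fix $d,k,b$. Consider a $\sigma$-smoothed model that satisfies either Assumption \ref{as:separated}, or Assumption \ref{as:nonnested} with out-degrees at most $d$ in $G$. Algorithm \ref{alg:samples} uses $(n/(\sigma\delta))^{O(1)}$ samples and time. With probability at least $1-\delta$ over $\theta$ and the samples, $L$ is a layering of $G$, $\widehat B=B$, and each $\widehat N_v$ is a relabeling of $N_v$. In particular, $G$ is recovered exactly, and so are the structural functions up to these relabelings.
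\end{theorem}

\begin{proof}
Every estimated quantity is a Lipschitz function of a bounded number of means of bounded functions, and there are $n^{O(1)}$ such means. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(n/\delta))$ samples make all estimates accurate to within $\varepsilon$, with probability at least $1-\delta/2$. Since $|\Res|=O(n^{d+1})$, the running time is polynomial.

Assume from now on that the estimates are accurate and that the conclusions of Theorem \ref{thm:bounds} hold. Let $W$ be ancestral and $v\in W$, and put $T=\{v\}\cup(Ch(v)\cap W)$. Every $h\in\mathcal I(v,W)$ has $\imp_v(h)\geq\mu/4$. By Theorem \ref{thm:visible}, $N_t\in\mathcal I(v,W)$ for all $t\in T$. So every certificate $g$ for $v$ in $W$ satisfies
\begin{equation}\label{eq:below}
\dep(\xi,g)\leq4\mu^{-2}\big(\dep(\xi,N_t)+4\varepsilon\big)\qquad\text{for all }\xi\in\Res,\ t\in T.
\end{equation}
Suppose that $t\in T$ and $w\in Sib(y)-Sib(t)$ for some $y$. Then $\dep(N_w,N_t)=0$. Theorems \ref{thm:inherit} and \ref{thm:visible} together with \eqref{eq:below} give
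\[
\mu^2\sens_y(g)\leq\dep(N_w,g)\leq16\mu^8.
\]
We have shown that for every certificate $g$,
\begin{equation}\label{eq:insensitive}
\sens_y(g)\leq16\mu^6\qquad\text{whenever }Sib(y)\not\subseteq Sib(t)\text{ for some }t\in T.
\end{equation}

\begin{enumerate}
\item {\it Sinks have certificates.} Let $v$ be a sink of $W$. By Lemma \ref{lem:unifsink}, every $h\in\mathcal I(v,W)$ has $\sens_v(h)\geq\mu/4$. Theorem \ref{thm:inherit} then gives $\dep(\xi,h)\geq\frac14\mu^2\dep(\xi,N_v)$ for all $\xi\in\Res$. Passing to estimates costs at most $2\varepsilon$, so $N_v$ is a certificate.

\item {\it Non-sinks have none.} Let $v$ have a child $c\in W$, and suppose that $g$ is a certificate. We choose a set $P$ such that $g$ is uniform under $\theta^P$ and \eqref{eq:insensitive} applies to every $y\in P$.

Under Assumption \ref{as:separated}, take $P=S(g)\cup\{v\}$. Every $y$ satisfies the condition of \eqref{eq:insensitive} with $t=v$ or $t=c$, and $g$ is uniform under $\theta^P$ by Lemma \ref{lem:unifP}.

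Under Assumption \ref{as:nonnested} with bounded out-degree, take $P=T$. The condition holds with $t=c$ for $y=v$, and with $t=v$ for each child $y$. Here $g$ is uniform under $\theta^P$ by Lemma \ref{lem:unifchildren}.

In both cases $|P|\leq d+1\leq2d$. Since $g$ is a residual of $v$, the variable $g(X^v)$ is uniform as well. Theorem \ref{thm:hybrid} gives
\[
16\mu^6\geq\mu\,\|\law_\theta(g)-\law_{\theta^P}(g)\|_\infty=\mu\imp_v(g)\geq\mu^2/4,
\]
which is false for small $\mu$.

By induction, the loop implements SIR and $L$ is a layering. The final set $\mathcal C_v$ was computed when $v$ was a sink. So it contains $N_v$, and each of its members $g$ has $\sens_v(g)\geq\mu/4$.

\item {\it The confounding graph is correct.} If $u$ and $v$ are adjacent in $B$, two applications of Theorem \ref{thm:inherit} give
\[
\dep(g_u,g_v)\geq\tfrac14\mu^2\dep(g_u,N_v)\geq\tfrac1{16}\mu^4\dep(N_u,N_v)\geq\mu^5/16.
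\]
If they are not adjacent, two applications of \eqref{eq:below} give first $\dep(N_v,g_u)\leq16\mu^8$ and then $\dep(g_u,g_v)\leq80\mu^6$. For small $\mu$, the threshold $\mu^5/32$ separates the estimates in the two cases. Hence $\widehat B=B$.

\item {\it The noises are correct.} By Assumption \ref{as:nonnested}, $N_v$ is not discarded. Let $g$ be any certificate that is not discarded. Put $P=S(g)\cup Par(v)$ and write $g=\rho_{X_P}(N_v)$, where each $\rho_x$ is a permutation. It suffices to show that $g$ is not selected when $\rho$ is non-constant.

In that case $1\leq|P|\leq2d$, and every $y\in P$ has $Sib(y)\not\subseteq Sib(v)$. By \eqref{eq:insensitive} and Theorem \ref{thm:hybrid},
\[
\|\law_\theta(g)-\law_{\theta^P}(g)\|_\infty\leq16\mu^5.
\]
Let $r_x$ be the distribution of $\rho_x(N_v)$. By Lemma \ref{lem:unifP}, $\law_{\theta^P}(g)$ is the average $\bar r$ of the at most $k^{2d}$ vectors $r_x$. Each of them has squared norm $\col(N_v)$. When $\rho_x\neq\rho_{x'}$, Theorem \ref{thm:visible} gives $\|r_x-r_{x'}\|_2\geq\mu$. Therefore
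\[
\|\bar r\|_2^2=\col(N_v)-\tfrac12\operatorname*{avg}_{x,x'}\|r_x-r_{x'}\|_2^2\leq\col(N_v)-k^{-4d}\mu^2.
\]
The squared norms of two probability vectors differ by at most twice their $\ell_\infty$ distance. Hence
\[
\col(g)\leq\col(N_v)-k^{-4d}\mu^2+32\mu^5<\col(N_v)-2\varepsilon
\]
for small $\mu$, and $g$ is not selected.\qedhere
\end{enumerate}
\end{proof}

Once the structural functions are known, every observation reveals its own noise vector. Solving the equations again with some of them replaced turns a fresh observational sample into an exact sample from any interventional distribution. The hidden variables never have to be estimated.

The exponent of the running time must grow with $d$, unless sparse noisy parities are easier to learn than is believed. To see this, take samples of $m$ uniform bits, labeled by the parity of $d$ of them with noise rate $0.1$. Consider a model with $m$ disjoint exclusive-or chains of length $m$, and one further variable that is the noisy parity of $d$ chain ends. Draw all noise rates uniformly from $[0.1,0.4]$. Sample each chain conditionally on its end being the given bit, and flip the label at random to reach the drawn rate. This simulates a $0.3$-smoothed unconfounded model on $m^2+1$ variables, with total variation error at most $m\cdot0.8^m$ per sample. Recovering its graph in time $n^{o(d)}$ would therefore find the parity in time $m^{o(d)}$.

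\section{Conclusion}\label{sec:conclusion}

Injective noise makes the noise terms functions of the data. For almost every noise distribution, the independencies among such functions reveal which of them are the true noises. For positive discrete models this identifies the causal graph, the confounded pairs and all causal effects, provided that no edge joins a nested pair. In smoothed models with bounded alphabets and boundedly many parents, sink removal carries out the identification in polynomial time. Neither faithfulness nor any information about the noise entropies is used.

Some limitations remain. Hidden variables act only through the noise terms, and our confounded results need positivity. The exponent in Theorem \ref{thm:samples} depends on $d$, $k$ and $b$, and we have not tried to make it practical. Finally, models that satisfy Assumption \ref{as:nonnested} but not Assumption \ref{as:separated}, and have unbounded out-degree, are identifiable, but we do not know whether polynomially many samples suffice for them.

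\end{document}
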